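\documentclass[review]{elsarticle}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand\F{\mathbb{F}}

\begin{document}
\begin{frontmatter}
\title{An elementary proof of the quantum-classical separation in sample complexity for sphere center finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A superposition of the points of a geometric object can reveal far more than a random point of it.
Li and Li showed that the center of a sphere in $\F_p^n$ can be found from $O(\log p)$ quantum samples, whereas $\Omega(n)$ classical samples are necessary.
We give a short, self-contained proof of their theorem.
The classical bound takes one averaging inequality.
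The quantum algorithm uses a chord of the sphere to map a hemisphere onto a constant fraction of a hyperplane, and reads off the center with one Fourier transform.
Both parts rest on counting the points of a circle.
The proof covers every odd prime $p$ and every $n\geq2$, and it lowers the number of quantum samples to an absolute constant.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Quantum algorithms owe much of their power to the Fourier transform, which exposes hidden linear structure~\cite{BV97}.
Nonlinear structure is harder to reach.
Spheres have been a test case since the work of Childs, Schulman, and Vazirani~\cite{CSV07}, and related problems have been studied for Hamming spheres~\cite{Montanaro} and for balls in $\mathbb{R}^n$~\cite{Liu}.
This article concerns the sphere center finding problem of Li and Li~\cite{LL24}.

As in~\cite{LL24}, let $p$ be an odd prime, $n\geq2$, and $r\in\F_p\setminus\{0\}$.
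For $x,y\in\F_p^n$ write $x\cdot y:=\sum_j x_jy_j$ and $l(x):=x\cdot x$, and put
\begin{equation}
    S_r:=\{x\in\F_p^n \mid l(x)=r\},\qquad s_r:=|S_r|.
\end{equation}
For a nonempty set $T\subseteq\F_p^n$, let $\ket{T}:=|T|^{-1/2}\sum_{z\in T}\ket{z}$.
A \emph{classical sample} of the sphere $S_r+t$ is a uniformly random point of it, and a \emph{quantum sample} is a copy of $\ket{S_r+t}$.
Samples are independent, and measuring a quantum sample in the computational basis gives a classical one.

\begin{Problem}\label{prob:main}
    Given $r$ and samples of $S_r+t$, determine the unknown center $t\in\F_p^n$.
\end{Problem}

An algorithm has \emph{bounded error} if it succeeds with probability at least $2/3$ for every $t$.
The main theorem of~\cite{LL24} states that $O(\log p)$ quantum samples suffice for this, and that $\Omega(n)$ classical samples are needed.
We prove it in the following stronger form.

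\begin{Theorem}\label{thm:main}
    For every $\varepsilon\in(0,1/3]$, a quantum algorithm solves Problem~\ref{prob:main} with error at most $\varepsilon$ from $O(\log(1/\varepsilon))$ samples, where the implied constant is independent of $p$, $n$ and $r$.
    In particular, $O(1)$ quantum samples suffice for bounded error.
    Every classical algorithm with bounded error needs at least $n/2$ samples.
\end{Theorem}

The proof in~\cite{LL24} obtains the classical bound from Yao's minimax principle and Warning's second theorem.
Its quantum algorithm is a continuous-time quantum walk taken from~\cite{CSV07}.
The analysis of the walk uses Witt's lemma, the exact sizes of spheres, and a spectral bound~\cite{MMST96} that rests on Weil's estimate for Kloosterman sums.
Our proof needs none of these, and quotes no result in their place.

We start from the identity
\begin{equation}\label{eq:lift}
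    l(z)-2t\cdot z=r-l(t)\qquad (z\in S_r+t).
\end{equation}
It says that the lift $z\mapsto(z,l(z))$ sends the sphere into a hyperplane of $\F_p^{n+1}$ with normal $(-2t,1)$.
Fourier sampling finds this normal with probability close to the fraction of the hyperplane that is occupied, which is only about $1/p$.
However, the center lies on the perpendicular bisector of any chord, so two measured samples give one linear equation for $t$.
This lets us discard one coordinate of the lift.
The hyperplane shrinks by a factor of $p$, the map remains injective on a hemisphere, and the occupied fraction becomes a constant.

Several ingredients are known.
The lift is standard in computational geometry~\cite{ES86}.
The Fourier step is the Bernstein--Vazirani algorithm~\cite{BV97}.
Grilo, Kerenidis, and Zijlstra~\cite{GKZ} analyzed it over finite fields for samples supported on a subset, and we follow them in testing the resulting candidates on fresh samples.
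Decker, Draisma, and Wocjan~\cite{DDW} identify hidden polynomials by applying a polynomial map in place, on a set where its fibers are small, before a Fourier measurement.
The circle count is classical~\cite[Chapter~6]{LN97}, and averaging over a uniform center is already used in~\cite{LL24}.
The step that we have not found in earlier work is the use of a sampled chord to make the lifted sphere dense.

\section{Classical lower bound}

A classical algorithm that uses at most $h$ samples may as well draw all $h$ at the start.
It is then described by the probabilities $\rho(x,t)$ of answering $t\in\F_p^n$ on seeing $x\in(\F_p^n)^h$, where $\sum_t\rho(x,t)=1$ for every $x$.

\begin{Theorem}\label{thm:classical}
    Every such algorithm satisfies
    \begin{equation}\label{eq:classical}
        \min_{t\in\F_p^n}\ \frac{1}{s_r^h}\sum_{x\in(S_r+t)^h}\rho(x,t)\ \leq\ p^{2h-n}.
    \end{equation}
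\end{Theorem}

The left-hand side is the worst-case success probability, and taking $h\leq cn$ recovers~\cite[Theorem~2]{LL24}.
Bounded error forces $p^{2h-n}\geq2/3>p^{-1}$, hence $2h\geq n$.
This is the classical part of Theorem~\ref{thm:main}.
To prove Theorem~\ref{thm:classical}, we first estimate the size of a sphere and then average over the center.

\subsection{Counting points on a sphere}

Only the lower bound on $s_r$ in the next lemma is needed in this section.
The rest is for the quantum algorithm.

\begin{Lemma}\label{lem:count}
    For every affine hyperplane $H\subseteq\F_p^n$,
    \begin{equation}
        \tfrac49\,p^{n-1}\leq s_r\leq 2p^{n-1}
        \qquad\text{and}\qquad
        |S_r\setminus H|\geq\tfrac29\,p^{n-1}\geq\tfrac19\,s_r .
    \end{equation}
\end{Lemma}

\begin{proof}
Fixing $n-1$ coordinates of a point of $S_r$ leaves at most two values for the last one, so $s_r\leq2p^{n-1}$.

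Consider a circle $C=\{\xi\in\F_p^2\mid l(\xi)=c\}$ with $c\neq0$.
It is nonempty, because the subsets $\{a^2\}$ and $\{c-b^2\}$ of $\F_p$ both have $(p+1)/2$ elements and so intersect.
For $\xi\in C$ and $e\in\F_p^2\setminus\{0\}$, the point $\xi+\lambda e$ lies on $C$ exactly when
\begin{equation}
    \lambda\,\bigl(2\,\xi\cdot e+\lambda\,l(e)\bigr)=0 .
\end{equation}
If $\xi\cdot e=0$, then $e$ is a nonzero multiple of $(-\xi_2,\xi_1)$, so $l(e)\neq0$.
Thus the equation is never trivial, and every line meets $C$ in at most two points.
Of the $p+1$ lines through $\xi$, one has $\xi\cdot e=0$, and at most two have $l(e)=0$ (none if $p=3$).
Each of the others meets $C$ in a second point.
Hence $|C|\geq\max\{4,p-1\}$, and a line contains at most half of $C$.

Now renumber the coordinates so that $x_1$ occurs in the equation of $H$.
Fixing $x_3,\dots,x_n$ cuts $\F_p^n$ into $p^{n-2}$ planes.
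Each plane meets $H$ in a line, and meets $S_r$ in the set $x_1^2+x_2^2=c$, where $c=r-\sum_{j\geq3}x_j^2$.
At least a fraction $1-2/p$ of the planes have $c\neq0$: for $n=2$ we have $c=r$, and for $n\geq3$ at most two values of $x_3$ give $c=0$ once $x_4,\dots,x_n$ are fixed.
The circles in these planes together contain at least
\begin{equation}
    (1-2/p)\,p^{n-2}\max\{4,p-1\}\ \geq\ \tfrac49\,p^{n-1}
\end{equation}
points.
(This is an equality for $p=3$, and for $p\geq5$ it follows from $\frac35\cdot\frac45>\frac49$.)
At most half of these points lie in $H$.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:classical}}

Bound the minimum in Eq.~\eqref{eq:classical} by the average over $t$, and extend the sum over $x$ to all of $(\F_p^n)^h$.
The left-hand side is then at most
\begin{equation}
    \frac{1}{p^n s_r^h}\sum_{x\in(\F_p^n)^h}\ \sum_{t\in\F_p^n}\rho(x,t)
    =\frac{1}{p^n}\Bigl(\frac{p^n}{s_r}\Bigr)^{h}\leq p^{2h-n},
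\end{equation}
since $p^n/s_r\leq 9p/4\leq p^2$ by Lemma~\ref{lem:count}. \qed

\section{Quantum algorithm}

Let $\omega:=e^{2\pi i/p}$.
The Fourier transform over $\F_p^n$ is the unitary $\ket{v}\mapsto p^{-n/2}\sum_k\omega^{k\cdot v}\ket{k}$.
Steps 1--4 below form one \emph{round}, which uses three samples and either aborts or records a candidate for the center.
The integers $R$ and $M$ in step~5 will be chosen later.

\begin{enumerate}
    \item Measure two samples to obtain points $x,y$, and abort if $x=y$.
    Let $m:=(x+y)/2$ and $d:=x-y$.
    Rescale $d$ and, for this round, renumber the coordinates so that $d_n=1$.
    Define a half-space $P$ and a map $L:\F_p^n\to\F_p^n$ by
    \begin{align}
        P&:=\bigl\{z\in\F_p^n \bigm| d\cdot z\in\{1,2,\dots,\tfrac{p-1}{2}\}\bigr\},\\
        L(z)&:=\bigl(z_1-z_nd_1,\ \dots,\ z_{n-1}-z_nd_{n-1},\ l(z)\bigr).
    \end{align}

    \item Apply $\ket{z}\mapsto\ket{z-m}$ to a third sample.
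    Make the two-outcome projective measurement that asks whether $z\in P$, and abort if the answer is no.

    \item Apply a permutation of $\F_p^n$ that agrees with $L$ on $P$.
    Then apply the Fourier transform and measure, obtaining $k\in\F_p^n$.

    \item Abort if $k_n=0$.
    Otherwise let $\hat u$ be the unique vector with $\hat u_j=-k_j/(2k_n)$ for $j<n$ and $d\cdot\hat u=0$.
    Record the candidate $m+\hat u$.

    \item Run $R$ rounds, and then measure $M$ further samples.
    Output the first candidate $t'$ for which all $M$ points lie on $S_r+t'$, if there is one.
\end{enumerate}

\begin{Lemma}\label{lem:round}
    The map $L$ is injective on $P$, so the permutation in step~3 exists.
    For every center $t$, a round records $t$ with probability at least $1/486$.
\end{Lemma}

The quantum part of Theorem~\ref{thm:main} follows quickly.
The true center always passes the test in step~5.
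A wrong candidate $t+v$, with $v\neq0$, is consistent with a sample $t+z$, with $z\in S_r$, only if $l(z-v)=l(z)$, that is,
\begin{equation}
    2v\cdot z=l(v).
\end{equation}
This equation defines an affine hyperplane, so by Lemma~\ref{lem:count} it holds with probability at most $8/9$.
(In particular, distinct centers give distinct spheres.)
The algorithm errs only if no round records $t$ or some wrong candidate passes.
The test samples are independent of the candidates, so the error probability is at most
\begin{equation}
    (1-1/486)^R+R\,(8/9)^M\leq e^{-R/486}+R\,e^{-M/9}.
\end{equation}
This is at most $\varepsilon$ for $R=\lceil486\ln(2/\varepsilon)\rceil$ and $M=\lceil9\ln(2R/\varepsilon)\rceil$.
The number of samples is $3R+M=O(\log(1/\varepsilon))$.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Suppose that $z,z'\in P$ and $L(z)=L(z')$.
The first $n-1$ coordinates give $z-z'=\lambda d$ with $\lambda=z_n-z_n'$, and the last gives
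\begin{equation}
    0=l(z)-l(z')=\lambda\,(d\cdot z+d\cdot z').
\end{equation}
The second factor lies in $\{2,\dots,p-1\}$, so $\lambda=0$ and $z=z'$.
This proves injectivity.

Lemma~\ref{lem:count} gives $s_r\geq2$, so step~1 finds $x\neq y$ with probability at least $1/2$.
Fix such $x,y$, and let $u:=t-m$.
Since $0=l(x-t)-l(y-t)=-2(x-y)\cdot u$, we have
\begin{equation}\label{eq:bisector}
    d\cdot u=0.
\end{equation}

Step~2 continues with probability $|T|/s_r$ and leaves the state $\ket{T}$, where $T:=(S_r+u)\cap P$.
By Eq.~\eqref{eq:bisector}, $T=(S_r\cap P)+u$.
The points of $S_r$ off the hyperplane $d\cdot z=0$ form pairs $\pm z$, and exactly one point of each pair lies in $P$.
Lemma~\ref{lem:count} therefore gives
\begin{equation}\label{eq:T}
    |T|\geq\tfrac19\,p^{n-1}\geq\tfrac1{18}\,s_r .
\end{equation}

Let $w:=(-2u_1,\dots,-2u_{n-1},1)$.
For $z\in T$, Eq.~\eqref{eq:bisector} and $l(z-u)=r$ give
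\begin{equation}
    w\cdot L(z)=l(z)-2u\cdot(z-z_nd)=l(z)-2u\cdot z=r-l(u),
\end{equation}
which does not depend on $z$.
Hence, for each $a\in\F_p$, step~3 returns $k=aw$ with probability
\begin{equation}
    \frac{1}{p^n|T|}\,\Bigl|\sum_{z\in T}\omega^{a\,w\cdot L(z)}\Bigr|^2=\frac{|T|}{p^n}.
\end{equation}
For each of the $p-1$ values $a\neq0$, step~4 computes $\hat u=u$ and records $m+u=t$.
By Eq.~\eqref{eq:T}, the round records $t$ with probability at least
\[
    \frac12\cdot\frac{|T|}{s_r}\cdot\frac{(p-1)|T|}{p^n}
    \ \geq\ \frac12\cdot\frac1{18}\cdot\frac{p-1}{9p}
    \ \geq\ \frac1{486}. \qedhere
\]
\end{proof}

\section{Conclusion}

The separation of Li and Li follows from a count of points on circles and a single Fourier measurement.
One chord turns sphere center finding into the task of finding the normal of a densely occupied hyperplane.
As a result, the quantum sample complexity is bounded by an absolute constant, which we have not tried to optimize, while the classical sample complexity is at least $n/2$.

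\begin{thebibliography}{10}

\bibitem{BV97}
E.~Bernstein and U.~Vazirani.
Quantum complexity theory.
\emph{SIAM J. Comput.} 26, 1411--1473 (1997).

\bibitem{CSV07}
A.~M. Childs, L.~J. Schulman, and U.~V. Vazirani.
Quantum algorithms for hidden nonlinear structures.
In \emph{Proc. 48th FOCS}, 395--404 (2007). arXiv:0705.2784.

\bibitem{Montanaro}
A.~Montanaro.
Quantum algorithms for shifted subset problems.
arXiv:0806.3362 (2008).

\bibitem{Liu}
Y.-K. Liu.
Quantum algorithms using the curvelet transform.
arXiv:0810.4968 (2008).

\bibitem{LL24}
G.~Li and L.~Li.
Unbounded quantum-classical separation in sample complexity for sphere center finding.
arXiv:2401.14932 (2024).

\bibitem{MMST96}
A.~Medrano, P.~Myers, H.~M. Stark, and A.~Terras.
Finite analogues of Euclidean space.
\emph{J. Comput. Appl. Math.} 68, 221--238 (1996).

\bibitem{ES86}
H.~Edelsbrunner and R.~Seidel.
Voronoi diagrams and arrangements.
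\emph{Discrete Comput. Geom.} 1, 25--44 (1986).

\bibitem{GKZ}
A.~B. Grilo, I.~Kerenidis, and T.~Zijlstra.
Learning with Errors is easy with quantum samples.
arXiv:1702.08255 (2017).

\bibitem{DDW}
T.~Decker, J.~Draisma, and P.~Wocjan.
Efficient quantum algorithm for identifying hidden polynomials.
arXiv:0706.1219 (2007).

\bibitem{LN97}
R.~Lidl and H.~Niederreiter.
\emph{Finite Fields}, 2nd edition.
Cambridge University Press (1997).

\end{thebibliography}
\end{document}
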